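# Testable implications of full isolation for separable effects in competing event settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects are direct and indirect effects under *full isolation*, which is the conjunction of two *partial isolation* conditions. One argument for these effects is that their assumptions can be checked in a trial that randomizes the treatment components. We ask what such a trial can refute when the event of interest and the competing event have arbitrary unmeasured common causes. A three-arm trial can refute full isolation only by refuting one of its two halves. A four-arm trial, however, can be compatible with each half and still show that almost every individual violates their conjunction. We give an explicit family of Bell-type inequalities for any number of follow-up intervals. If the all-cause risk is at most $2/3$ in each arm, these inequalities exhaust the testable implications of full isolation, and their largest violation equals the smallest proportion of individuals for whom it must fail. The constant $2/3$ cannot be improved. At higher risks, and with measured time-varying common causes, we express this proportion as a linear program of linear size. We also give a finite-sample lower confidence bound.

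## 1. Introduction

A blood pressure therapy may raise the incidence of kidney injury by harming the kidneys, or by keeping alive patients who would otherwise have died first. The separable effects [1, 2], which build on the interventionist approach to mediation [3, 4], distinguish these explanations by splitting the treatment into components $A_Y$ and $A_D$. Stensrud et al. [1] showed that the meaning of these effects depends on two conditions. Under *$A_Y$ partial isolation*, $A_Y$ acts on the competing event only through the event of interest. Under *$A_D$ partial isolation*, $A_D$ acts on the event of interest only through the competing event. When both hold there is *full isolation*, and the separable effects are direct and indirect effects.

Suppose that a trial randomizing both components is eventually run, and that it contradicts the g-formula computed from the original two arms. There are two explanations. A common cause of the two events may have gone unmeasured, in which case the separable effects keep their interpretation. Alternatively, isolation may fail, in which case they lose it. Which results of the trial rule out the first explanation? And is it enough to check the two halves of full isolation one at a time?

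We show that it is not enough, and we determine what else must be checked. Our main result, Theorem 1, is a closed formula for the smallest proportion of individuals who must violate full isolation. It holds for every length of follow-up and involves no model for the unmeasured causes. It requires only that the all-cause risk be at most $2/3$ in each arm, and this threshold is sharp.

Several lines of work are related. A single arm never identifies the dependence between latent event times [5], although it bounds their margins [6]. Exclusion restrictions on these margins, combined with an Archimedean copula, have been used for identification [7]. Akhmedov [8] uses them for refutation, in the same two-by-two layout as ours. Without a copula model, such restrictions amount to the two partial isolation conditions (Appendix A). Our criterion for those conditions is an elementary relative of Peterson's bounds [6] and the instrumental inequality [9], and serves mainly as a benchmark. Falsification with four-arm data has also been studied for mediation [10].

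Full isolation has the structure of a Bell experiment in which only the first of two outcomes is seen. It is known that such models are described by linear feasibility problems [11, 12], whose constraints can be enumerated by computer for a fixed graph and state space [13]. One necessary condition in our setting is the order inequality of Zohren and Gill [14]; see also [15]. When both outcomes are seen, inequalities of that type are not sufficient [16]. To our knowledge, no explicit necessary and sufficient conditions have been given for the competing event version with an arbitrary number of intervals.

Sections 2 and 3 describe the data and the isolation conditions. Section 4 gives the testable implications. Section 5 treats high risks and time-varying covariates, Section 6 gives a confidence bound, and Section 7 works through an example. Section 8 discusses limitations. The proofs are in the appendices.

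## 2. Observed data structure

Individuals are randomized to $(A_Y,A_D)=(a,b)\in\{0,1\}^2$, which we call arm $ab$. Arms $00$ and $11$ are the original treatments. We write $a'=1-a$ and $b'=1-b$.

As in [1], $D_k$ and $Y_k$ indicate the competing event (death) and the event of interest (kidney injury) by interval $k=1,\dots,K+1$, and $D_k$ precedes $Y_k$. We number these indicators in temporal order, giving $D_k$ *position* $2k-1$ and $Y_k$ position $2k$. Let $N=2K+2$.

An individual's *record* $W$ is the position of her first event, with $W=\infty$ if she has none. Thus $W$ gives both the time and the cause: odd values are deaths and even values are kidney injuries. Nothing after the first event is used. We assume no loss to follow-up, and we postpone covariates to Section 5.

Let $p_{ab}$ be the law of $W$ in arm $ab$, and let $p$ denote the four laws together. Write $\mathcal O_t$ and $\mathcal E_t$ for the odd and the even positions in $\{1,\dots,t\}$. The cumulative incidences and the largest all-cause risk are

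$$
F^D_{ab}(t)=p_{ab}(\mathcal O_t),\qquad F^Y_{ab}(t)=p_{ab}(\mathcal E_t),\qquad \rho=\max_{a,b}\{F^D_{ab}(N)+F^Y_{ab}(N)\}.
$$

## 3. Isolation conditions and latent event times

Consider a causal directed acyclic graph for the trial, with any number of unmeasured variables before and after randomization. As in [1], it represents a model in which counterfactuals are defined by recursive substitution. The conditions of [1, Section 6] are as follows.

* **$A_Y$ partial isolation.** Every directed path from $A_Y$ to some $D_k$ passes through some $Y_j$.
* **$A_D$ partial isolation.** Every directed path from $A_D$ to some $Y_k$ passes through some $D_j$.
* **Full isolation.** Both conditions hold.

We use the first two terms inclusively, so that neither requires the other to fail. The laws of a set of arms are *compatible* with a condition if some causal model satisfying that condition generates them. We do not impose faithfulness.

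Throughout, a variable named $S$ takes values in $\mathcal E_N\cup\{\infty\}$, and a variable named $T$ takes values in $\mathcal O_N\cup\{\infty\}$.

**Lemma 1.** *The laws $p_{ab}$ of a set of arms are compatible with a condition below if and only if there are jointly distributed variables such that, for each arm in the set, the corresponding minimum has law $p_{ab}$:*

1. *$A_Y$ partial isolation: $\min(S_{ab},T_b)$;*
2. *$A_D$ partial isolation: $\min(S_a,T_{ab})$;*
3. *full isolation: $\min(S_a,T_b)$.*

These latent times are a mathematical device. We do not assume that either event can be prevented in practice.

Call a quadruple of records $(W_{00},W_{01},W_{10},W_{11})$ *isolated* if $W_{ab}=\min(S_a,T_b)$ in all four arms, for some $S_0,S_1,T_0,T_1$. Let $\mathcal I$ be the set of isolated quadruples, and define

$$
\eta=\min\ \Pr\{(W_{00},W_{01},W_{10},W_{11})\notin\mathcal I\},\tag{1}
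$$

where the minimum is over all joint laws with margins $p_{ab}$.

By Lemma 1, $p$ is compatible with full isolation exactly when $\eta=0$. In general, $\eta$ is the smallest proportion of the population that must be exempted for full isolation to hold in the remainder. It is an instance of the mixture index of fit [17] and an analogue of the nonlocal content of a Bell experiment [18].

The quantity $\eta$ also tells us whether better baseline data could have repaired the analysis. Suppose the dismissible component conditions of [1] hold given a baseline covariate alone, measured or not. Given that covariate, the hazard of $Y$ then depends only on $a$ and the hazard of $D$ only on $b$. Drawing $S_a$ and $T_b$ independently from these hazards shows that $\eta=0$. Conversely, if $\eta=0$, then $(S_0,S_1,T_0,T_1)$ is such a covariate in a model that generates $p$.

## 4. Testable implications

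Define the cumulative *excesses*

$$
X^D_{ab}(t)=\sum_{j\in\mathcal O_t}\{p_{ab}(j)-p_{a'b}(j)\}^+,\qquad
X^Y_{ab}(t)=\sum_{j\in\mathcal E_t}\{p_{ab}(j)-p_{ab'}(j)\}^+ .
$$

The first counts deaths in arm $ab$ that have no simultaneous counterpart when $A_Y$ is switched. The second counts kidney injuries that have none when $A_D$ is switched.

### 4.1 Partial isolation

Under $A_Y$ partial isolation, an excess death in arm $ab$ has only one explanation: the same patient would have had an earlier kidney injury in arm $a'b$. The only restriction is that there be enough such injuries.

**Proposition 1.** *The laws $p$ are compatible with $A_Y$ partial isolation if and only if*

$$
X^D_{ab}(s)\le F^Y_{a'b}(s)\quad\text{for all }a,b,s.\tag{2}
$$

*They are compatible with $A_D$ partial isolation if and only if*

$$
X^Y_{ab}(u)\le F^D_{ab'}(u)\quad\text{for all }a,b,u.\tag{3}
$$

### 4.2 Full isolation

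For $s,u\in\{0,\dots,N\}$, with $s\wedge u$ denoting their minimum, define

$$
\begin{aligned}
\Delta_{ab}(s,u)={}&\{X^D_{ab}(s)-F^Y_{a'b}(s)\}+\{X^Y_{ab}(u)-F^D_{ab'}(u)\}\\
&+X^Y_{a'b}(s\wedge u)+X^D_{ab'}(s\wedge u),
\end{aligned}\tag{4}
$$

and let $V=\max_{a,b,s,u}\Delta_{ab}(s,u)$. Since $\Delta_{ab}(0,0)=0$, we have $V\ge0$.

Conditions (2) and (3) are the boundary cases $\Delta_{ab}(s,0)\le0$ and $\Delta_{ab}(0,u)\le0$. Informally, each treats earlier events in a neighbouring arm as a supply of patients who can explain an excess in arm $ab$. A patient may belong to both supplies, yet she has only one record in arm $ab$. The last two terms of (4) correct for this.

**Theorem 1.** *For every $K$ and every $p$,*

$$
V\le\eta\le V+(3\rho-2)^+ .
$$

*In particular, if $\rho\le 2/3$, then $\eta=V$, and $p$ is compatible with full isolation if and only if*

$$
\Delta_{ab}(s,u)\le0\quad\text{for all }a,b,s,u.\tag{5}
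$$

*The threshold is sharp: for every $K\ge1$ and every $\rho\in(2/3,1]$, some $p$ with largest all-cause risk $\rho$ satisfies (5) but is incompatible with full isolation.*

Thus (5) is necessary at every level of risk. When $\rho\le2/3$, nothing else about the four laws can count against full isolation.

One consequence needs only the cumulative incidence curves. Setting $s=u=t$ gives

$$
\Delta_{ab}(t,t)=X^D_{ab}(t)+X^Y_{ab}(t)-\sum_{j\in\mathcal E_t}p_{a'b}(j)\wedge p_{a'b'}(j)-\sum_{j\in\mathcal O_t}p_{ab'}(j)\wedge p_{a'b'}(j).
$$

Hence full isolation implies that, at every time,

$$
(F^D_{ab}-F^D_{a'b})^+ +(F^Y_{ab}-F^Y_{ab'})^+\ \le\ (F^Y_{a'b}\wedge F^Y_{a'b'})+(F^D_{ab'}\wedge F^D_{a'b'}).\tag{6}
$$

In particular, the effect of $A_Y$ on death and the effect of $A_D$ on kidney injury cannot add up to more than the all-cause risk in the opposite arm $a'b'$. Inequality (6) also implies $F^Y_{ab}\le F^Y_{ab'}+F^D_{a'b'}+F^Y_{a'b}$, which is the order inequality of [14, 15] in our notation.

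### 4.3 Relation between partial and full isolation

On a given graph, full isolation is the conjunction of the two partial conditions. For data the situation differs, because the models that make $p$ compatible with the two halves need not be the same.

**Theorem 2.**

1. *If the laws of three arms are compatible with each partial isolation condition, then they are compatible with full isolation.*
2. *Let $j\ge1$, $K+1\ge 2j$ and $0<\delta\le1/(j+1)$. There are laws $p$ for the four arms that are compatible with each partial isolation condition and have $\rho=(j+1)\delta$ and $\eta=j\delta$.*

A trial that adds one modified treatment to the original two therefore tests only the two halves. With a fourth arm, two intervals already allow $\eta=1/2$ while both halves pass, and $\eta$ can approach one as the number of intervals grows. Taking $\delta$ small shows that the gap also occurs when events are rare.

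## 5. High risks and time-varying covariates

Suppose that finite-valued covariates $L_0,\dots,L_K$ are recorded while an individual is event-free, with $L_k$ following $Y_k$. Assume that they are common causes of the two events. More precisely, each of their components has directed paths to a later $Y$ and to a later $D$ that meet no other event indicator.

Under full isolation, every directed path from a treatment component to $L_k$ must then pass through an event indicator. The value $\tilde L_k$ that $L_k$ takes when the earlier indicators are set to zero is therefore the same in all arms. We now call four records isolated if, for a single sequence $\tilde L$, the record in arm $ab$ consists of $W_{ab}=\min(S_a,T_b)$ and $(\tilde L_k:2k<W_{ab})$.

Define $\eta_L$ as in (1). The proof of Lemma 1, with $\tilde L$ added to the latent vector, shows that $\eta_L=0$ characterizes compatibility. With baseline covariates only, $\eta_L$ is the average of the stratum-specific values of $\eta$, and Theorem 1 applies in each stratum.

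For the general case, let a *history* be an event-free initial segment of $(L_0,D_1,Y_1,L_1,\dots,Y_{K+1})$. Let $h_{ab}(v)$ be the probability of history $v$ in arm $ab$. A *rectangle* is one of the nine sets of arms $U\times U'$ with $U,U'\subseteq\{0,1\}$ nonempty.

At the empty history, place mass $1-\pi$ on the rectangle of all four arms and mass $\pi$ on each single arm. Move the mass to longer histories by these rules:

* At a covariate, mass is divided among the possible values and keeps its rectangle.
* At a $Y$ indicator, mass on $U\times U'$ is divided among the sets $\tilde U\times U'$ with $\tilde U\subseteq U$.
* At a $D$ indicator, it is divided among the sets $U\times\tilde U'$ with $\tilde U'\subseteq U'$.

Mass sent to the empty set is removed. Call such a flow *feasible* if, at every history $v$ and for every arm $ab$, the mass on rectangles containing $ab$ equals $h_{ab}(v)$.

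**Proposition 2.** *At any level of risk, $\eta_L$ is the smallest $\pi\in[0,1]$ for which a feasible flow exists.*

This is a linear program whose size is proportional to the number of histories. Without covariates it computes $\eta$ using $O(K)$ variables and constraints.

## 6. A confidence bound

The plug-in estimate of $V$ is biased upwards, because $V$ is a maximum of linear functions of $p$. To describe these functions, fix $a,b,s,u$ and sets $B\subseteq\mathcal O_s\cup\mathcal E_u$ and $J\subseteq\{1,\dots,s\wedge u\}$. Put

$$
B_1=(B\cap\mathcal O_s)\cup(\mathcal E_s\setminus J),\qquad B_2=(B\cap\mathcal E_u)\cup(\mathcal O_u\setminus J),
$$

and

$$
\ell(p)=p_{ab}(B)-p_{a'b}(B_1)-p_{ab'}(B_2)-p_{a'b'}(J).\tag{7}
$$

Lemma 2 in Appendix B shows that $V$ is the maximum of $\ell(p)$ over all these choices. Each inequality $\ell(p)\le0$ is a logical Bell inequality in the sense of [19]: an event in one arm implies at least one of three events in the others.

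Suppose each arm has $2n$ independent individuals. Use the first $n$ in each arm to choose the function (7) with the largest empirical value. Let $\hat\ell$ be its empirical value in the remaining individuals.

**Proposition 3.** *For every $K$, every $p$ and every $\alpha\in(0,1)$,*

$$
\Pr\Big\{\eta\ge\hat\ell-\sqrt{2\log(1/\alpha)/n}\Big\}\ge1-\alpha,
\qquad
V-2\sqrt{(N+1)/n}\le \mathrm E(\hat\ell)\le V .
$$

Rejecting full isolation when the lower bound is positive gives a test of level $\alpha$.

## 7. Numerical example

The table gives hypothetical first-event probabilities, in percent, for a trial with two intervals.

| Arm $(A_Y,A_D)$ | Death, interval 1 | Injury, interval 1 | Death, interval 2 | Injury, interval 2 |
|---|---|---|---|---|
| $(0,0)$ | 2 | 2 | 9 | 2 |
| $(0,1)$ | 9 | 2 | 2 | 9 |
| $(1,0)$ | 2 | 9 | 2 | 2 |
| $(1,1)$ | 9 | 2 | 2 | 2 |

There are three excesses, each of 7%. They occur in arm $10$ at position 2, in arm $00$ at position 3, and in arm $01$ at position 4. They are covered by $F^D_{11}(2)=9\%$, $F^Y_{10}(3)=9\%$ and $F^D_{00}(4)=11\%$, respectively. Both partial isolation conditions therefore pass. So does every inequality (5) with $s=u$, and hence so do (6) and the order inequality.

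However, in percent,

$$
\Delta_{01}(3,4)=(0-2)+(7-11)+0+7=1,
$$

and this is the largest value of (4). Since $\rho=0.22$, Theorem 1 gives $\eta=0.01$.

The violation can be seen directly. Consider a patient whose kidney injury occurs in interval 2 in arm $01$. Under full isolation she has the same injury in arm $00$, or an injury in interval 1 in arm $11$, or she dies first in arm $10$. These alternatives have total probability at most $2+2+4=8$ percent, which cannot account for 9 percent.

## 8. Discussion

When all-cause risks are at most $2/3$, Theorem 1 settles what the first-event data of a four-arm trial can say about full isolation. If (5) fails, no unmeasured common cause can explain the data, and $V$ measures the failure. If (5) holds, full isolation is not verified, but some fully isolated model reproduces the four laws exactly. The inequalities will often hold when the component effects are small relative to the background risks. In that case, evidence against isolation must come from covariates, from follow-up after the first event, or from further assumptions.

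Our results concern binary components and discrete time, although the constant $2/3$ does not depend on the time grid. The proof that (5) is necessary uses only the ordering of events, so it carries over to continuous time. Under the censoring assumptions of [1, Section 8], the laws $p_{ab}$ remain identified and the population results are unchanged; Proposition 3 is for uncensored data. For $\rho>2/3$, and for time-varying common causes, our characterization is a linear program, and we do not know a closed formula.

## Appendix A. Latent event times and partial isolation

**Proof of Lemma 1.** Let $T_{ab}$ be the position of the first death when treatment is set to $(a,b)$ and all $Y$ indicators are set to zero. Let $S_{ab}$ be the position of the first event of interest when treatment is set to $(a,b)$ and all $D$ indicators are set to zero.

Until the first event in arm $ab$, these interventions only assign values that the indicators would have taken anyway. By recursive substitution, the record in that arm is $\min(S_{ab},T_{ab})$, and by randomization it has law $p_{ab}$.

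Under $A_Y$ partial isolation, the intervention on the $Y$ indicators blocks every directed path from $A_Y$ to the $D$ indicators. Hence $T_{ab}$ does not depend on $a$. Likewise, under $A_D$ partial isolation, $S_{ab}$ does not depend on $b$.

Conversely, collect the latent times in an unmeasured baseline variable. Let an event-free individual have the event at position $t$ exactly when the latent time for that cause and her arm equals $t$. In case 3 the treatment components need only the arrows $A_Y\to Y_k$ and $A_D\to D_k$. Case 1 adds $A_D\to Y_k$, and case 2 adds $A_Y\to D_k$. Each graph satisfies the stated condition. ∎

Below, to *join* two random vectors along a component with a common law means to couple them so that this component is equal. This can be done by drawing the rest of each vector conditionally on it.

**Proof of Proposition 1.** By symmetry it suffices to treat (2).

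Suppose $W_{ab}=\min(S_{ab},T_b)$, and let $B\subseteq\mathcal O_s$. If $W_{ab}\in B$, then $W_{a'b}$ either equals $W_{ab}$ or is smaller and even. Hence $p_{ab}(B)\le p_{a'b}(B)+F^Y_{a'b}(s)$. Maximizing over $B$ gives (2).

Conversely, fix $b$. In arm $ab$, give each individual with an odd record the time $T=W$. Then go through the odd positions $t$ in increasing order. At each, assign $T=t$ to a further mass $\{p_{a'b}(t)-p_{ab}(t)\}^+$ of unassigned individuals whose records are even and smaller than $t$. This is possible because $X^D_{a'b}(t)\le F^Y_{ab}(t)$. Give everyone else $T=\infty$.

Set $S=W$ for even records and $S=\infty$ otherwise, so that $W=\min(S,T)$. In both arms $0b$ and $1b$, the variable $T$ has mass $\max_a p_{ab}(t)$ at each odd $t$. Joining these arms along $T$ gives $(S_{0b},S_{1b},T_b)$. Do this independently for the two values of $b$. ∎

We can now justify the remark on margins in Section 1. Suppose both partial conditions pass. For each arm, join the two representations in Lemma 1 along $W_{ab}$. Then $S_a,T_b\ge W_{ab}$, with $T_b=W_{ab}$ for odd records and $S_a=W_{ab}$ for even records. Thus

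$$
\min(S_a,T_b)=W_{ab}.\tag{8}
$$

Each arm therefore has its own pair of latent times, whose margins depend only on $a$ and only on $b$. Conversely, such pairs can be joined along $T$, or along $S$, to obtain either partial representation.

## Appendix B. Proof of Theorem 1

We first prove the lower bound on $\eta$. We then construct a population that attains it but whose total mass may exceed one. Finally we reduce that mass.

**Lemma 2.** *The maximum of (7) over $B$ and $J$ is $\Delta_{ab}(s,u)$, and $\ell(p)\le\eta$ for every choice of $B$ and $J$. Hence $V\le\eta$.*

*Proof.* Expanding (7) gives

$$
\begin{aligned}
\ell(p)={}&\sum_{t\in B\cap\mathcal O_N}\{p_{ab}(t)-p_{a'b}(t)\}+\sum_{t\in B\cap\mathcal E_N}\{p_{ab}(t)-p_{ab'}(t)\}-F^Y_{a'b}(s)-F^D_{ab'}(u)\\
&+\sum_{t\in J\cap\mathcal E_N}\{p_{a'b}(t)-p_{a'b'}(t)\}+\sum_{t\in J\cap\mathcal O_N}\{p_{ab'}(t)-p_{a'b'}(t)\}.
\end{aligned}
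$$

Keeping exactly the positive summands gives (4).

We claim that every isolated quadruple satisfies

$$
W_{ab}\in B\ \Longrightarrow\ W_{a'b}\in B_1\ \text{ or }\ W_{ab'}\in B_2\ \text{ or }\ W_{a'b'}\in J.\tag{9}
$$

Let $W_{ab}=t\in B$ be odd, so that $T_b=t\le s$ and $S_a>t$. There are four cases.

* If $S_{a'}>t$, then $W_{a'b}=t\in B_1$.
* If $S_{a'}<t$ and $S_{a'}\notin J$, then $W_{a'b}=S_{a'}\in\mathcal E_s\setminus J\subseteq B_1$.
* If $S_{a'}<t$, $S_{a'}\in J$ and $T_{b'}>S_{a'}$, then $W_{a'b'}=S_{a'}\in J$.
* Otherwise $T_{b'}<S_{a'}<t<S_a$ and $S_{a'}\le u$. Then $W_{ab'}=W_{a'b'}=T_{b'}\in\mathcal O_u$, which lies in $J$ or in $B_2$.

The case of even $t$ follows by exchanging the roles of the two causes. By (9), the indicator of $\{W_{ab}\in B\}$ minus the indicators of the other three events is at most the indicator that the quadruple is not isolated. Take expectations under a joint law attaining (1). ∎

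Call a finite nonnegative measure $\nu$ on quadruples *admissible* if

$$
\nu(W_{ab}=t)=p_{ab}(t)\ \text{ for all }a,b\text{ and all finite }t,\qquad\text{and}\qquad \nu(\mathcal I^c)\le V.
$$

Its total mass is unrestricted.

**Lemma 3.** *An admissible measure exists.*

*Proof.* We build a population by going through $t=1,\dots,N$. It contains a mass $V$ of *exceptional* individuals, whose four records we may assign freely. It also contains *regular* individuals, whom we add as needed. Their latent times $S_0,S_1,T_0,T_1$ equal $\infty$ until we set them.

We set one latent time as soon as a regular individual is added. She is therefore always event-free in a *row* $\{a0,a1\}$, in a *column* $\{0b,1b\}$, in a single arm, or in no arm.

The *reserve* of arm $ab$ consists of the regular individuals who are event-free in arm $ab$ only, together with the exceptional individuals who are event-free in arm $ab$. A member of the reserve can be given the event at the current position in arm $ab$ without changing her other records. Let $e_{ab}(t)$ be the mass of the reserve after position $t$, so that $e_{ab}(0)=V$.

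At an odd position $t$, write $x_{ab}=\{p_{ab}(t)-p_{a'b}(t)\}^+$ and perform three operations.

1. For each $b$, add regular individuals of mass $p_{0b}(t)\wedge p_{1b}(t)$ with $T_b=t$. They are event-free in column $b'$. Arm $ab$ now needs a further mass $x_{ab}$ of events at $t$.
2. For each $a$, let $r$ be the mass of regular individuals who are event-free exactly in row $a$. Put $y=r\wedge(x_{a0}+x_{a1})$, and choose $y_b\in[0,x_{ab}]$ with $y_0+y_1=y$. For each $b$, set $T_b=t$ in a mass $y_b$ of these individuals, using disjoint groups. That group supplies $y_b$ events in arm $ab$ and enters the reserve of arm $ab'$.
3. Supply the remaining mass $x_{ab}-y_b$ from the reserve of arm $ab$, including its new members.

The net change in $e_{ab}$ is $y_{b'}-(x_{ab}-y_b)=y-x_{ab}$. At an even position, perform the same operations with the two causes exchanged and with rows and columns exchanged.

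Let $R_a(t)$ and $C_b(t)$ be the total masses removed from row $a$ and column $b$ by operation 2, through position $t$. Summing the net changes gives

$$
e_{ab}(t)=V+\{R_a(t)-X^D_{ab}(t)\}+\{C_b(t)-X^Y_{ab}(t)\}.\tag{10}
$$

Operations 1 and 2 are always possible. Operation 3 is possible exactly when the right side of (10) is nonnegative, which we now verify.

Individuals enter row $a$ only through operation 1 at even positions. The total mass that has entered by $t$ is

$$
I(t)=\sum_{j\in\mathcal E_t}p_{a'0}(j)\wedge p_{a'1}(j)=F^Y_{a'b}(t)-X^Y_{a'b}(t).
$$

With $H=X^D_{ab}+X^D_{ab'}$, operation 2 gives $R_a(0)=0$ and

$$
R_a(t)=\min\{I(t),\ R_a(t-1)+H(t)-H(t-1)\}.
$$

This is Lindley's queueing recursion [20]. By induction, $R_a(t)=\min_{0\le s\le t}\{I(s)+H(t)-H(s)\}$. Hence, for some $s\le t$,

$$
R_a(t)-X^D_{ab}(t)=F^Y_{a'b}(s)-X^Y_{a'b}(s)-X^D_{ab}(s)+X^D_{ab'}(t)-X^D_{ab'}(s).
$$

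In the same way, for some $u\le t$,

$$
C_b(t)-X^Y_{ab}(t)=F^D_{ab'}(u)-X^D_{ab'}(u)-X^Y_{ab}(u)+X^Y_{a'b}(t)-X^Y_{a'b}(u).
$$

Let $Q=X^Y_{a'b}+X^D_{ab'}$, which is nondecreasing. Substituting into (10) and using $Q(s)+Q(u)=Q(s\wedge u)+Q(\max(s,u))$, we obtain

$$
e_{ab}(t)=V-\Delta_{ab}(s,u)+Q(t)-Q(\max(s,u))\ge0 .
$$

The construction can therefore be completed. It produces the required mass at every finite position, and only exceptional individuals can fail to be isolated. ∎

**Lemma 4.** *Some admissible measure has total mass at most $3\rho/2$.*

*Proof.* There are finitely many quadruples, so Lemma 3 and compactness give an admissible $\nu$ of smallest total mass. For a quadruple $w$, let its *event set* $\operatorname{ev}(w)$ be the set of arms in which $w$ is finite. By minimality, every quadruple in the support of $\nu$ has a nonempty event set.

We use two properties of $\mathcal I$. First, it is closed under the coordinatewise minimum $w\wedge\tilde w$, because we may take the minimum of each latent time. Second, the arms in which an isolated quadruple is infinite form a product set. In particular, a quadruple with event set $\{ab,a'b'\}$ is not isolated.

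*Step 1: any two event sets in the support intersect.* Suppose that those of $w$ and $\tilde w$ are disjoint. Remove a small mass $\epsilon$ from each, and add mass $\epsilon$ to $w\wedge\tilde w$. The margins at finite positions are unchanged. By the first property, $\nu(\mathcal I^c)$ does not increase. The total mass falls, which is a contradiction.

*Step 2: the support cannot contain $w^1,w^2,w^3$ with*

$$
\operatorname{ev}(w^1)=\{ab,a'b'\},\qquad \operatorname{ev}(w^2)=\{ab,ab'\},\qquad \operatorname{ev}(w^3)=\{ab',a'b,a'b'\}.
$$

Suppose that it does. Let $w^*$ equal $w^1$, except that $w^*_{ab'}=\max(w^2_{ab'},w^3_{ab'})$. Remove mass $\epsilon$ from each of $w^1,w^2,w^3$, and add mass $\epsilon$ to each of $w^*$ and $w^2\wedge w^3$.

The event sets of $w^2$ and $w^3$ meet only in $ab'$, where $w^1$ is infinite. The margins at finite positions are therefore unchanged. By the second property $w^1\notin\mathcal I$, so replacing it by $w^*$ does not increase $\nu(\mathcal I^c)$. By the first property, neither does replacing $w^2$ and $w^3$ by their minimum. Again the total mass falls, which is a contradiction.

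*Step 3: counting.* If some arm belongs to every event set in the support, the total mass is at most $\rho$. Assume that no arm does. By Step 1, no event set is then a singleton.

The event sets of size two intersect pairwise. Hence either they all lie within a set of three arms, or they are the three pairs containing one arm $ab$. In the latter case, some event set omits $ab$. That set must meet all three pairs, so it consists of the other three arms, which contradicts Step 2.

Thus some set of three arms contains every event set of size two. Every event set in the support, including those of size three or four, then contains at least two of these three arms. Adding the all-cause risks of the three arms shows that twice the total mass is at most $3\rho$. ∎

**Proof of Theorem 1.** Lemma 2 gives $V\le\eta$. Let $\nu$ be as in Lemma 4, with total mass $\mu\le3\rho/2$.

If $\mu\le1$, add mass $1-\mu$ to the isolated quadruple $(\infty,\infty,\infty,\infty)$. The result is a probability law with margins $p_{ab}$, so $\eta\le V$. This covers every $p$ with $\rho\le2/3$.

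If $\mu>1$, put $\theta=(\mu-1)/(\mu-\rho)\in(0,1]$. Let $\lambda$ be any probability law on quadruples whose margins at finite positions are $p_{ab}(t)/\rho$. Then $(1-\theta)\nu+\theta\rho\lambda$ has total mass one and margins $p_{ab}$. Hence $\eta\le V+\theta\rho$. Since $\theta$ is nondecreasing in $\mu$ and $\mu\le3\rho/2$, we have $\theta\rho\le3\rho-2$.

It remains to prove sharpness. For $0<q\le1/2$, let

$$
p_{10}(2)=p_{11}(2)=q,\qquad p_{ab}(3)=q\ \text{ in all four arms},\qquad p_{00}(4)=q,
$$

with all remaining mass at $\infty$. Then $\rho=2q$.

For $q=1/3$ these laws arise from three equally common isolated types. The first has $S_1=2$, the second has $T_0=3$, and the third has $T_1=3$ and $S_0=4$. All other latent times are infinite. Thus $V=0$ at $q=1/3$. Every $\Delta_{ab}(s,u)$ is proportional to $q$, so $V=0$ for all $q$.

Now suppose that $p$ has a representation $W_{ab}=\min(S_a,T_b)$. The following statements hold almost surely. There are no events at position 1, and none at position 2 in arm $00$, so $T_0,T_1\ge3$ and $S_0\ge4$. Consequently $\{T_1=3\}=\{W_{01}=3\}$. This event contains $\{W_{11}=3\}$, and both have probability $q$. Therefore $T_1=3$ implies $W_{11}=3$, and hence $S_1>2$.

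Consider the events $\{W_{10}=2\}$, $\{W_{10}=3\}$ and $\{W_{00}=4\}$, each of probability $q$.

* The first two are disjoint.
* The last two are disjoint, since one requires $T_0=3$ and the other $T_0>4$.
* On the last, $S_0=4$, and $p_{01}(4)=0$ forces $T_1=3$. Hence $S_1>2$, which excludes the first.

It follows that $3q\le1$. So $\eta>0$ whenever $\rho=2q>2/3$. ∎

## Appendix C. Proof of Theorem 2

*Part 1.* Any three arms can be labelled $ab$, $a'b$ and $ab'$. By Lemma 1, $A_Y$ partial isolation provides $(S_{ab},S_{a'b},T_b)$ for arms $ab$ and $a'b$. Similarly, $A_D$ partial isolation provides $(S_a,T_{ab},T_{ab'})$ for arms $ab$ and $ab'$.

Join these two vectors along $W_{ab}$. As in (8), $\min(S_a,T_b)=W_{ab}$. Setting $S_{a'}=S_{a'b}$ and $T_{b'}=T_{ab'}$ gives a fully isolated representation of all three arms.

*Part 2.* Let $p_{01}(1)=\delta$ and, for $i=0,\dots,j-1$, let

$$
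p_{11}(4i+1)=p_{10}(4i+2)=p_{00}(4i+3)=p_{01}(4i+4)=\delta,
$$

with all remaining mass at $\infty$. Then $\rho=(j+1)\delta$.

There is no excess at position 1. At each position $t=2,\dots,4j$ there is exactly one excess, of size $\delta$. It is preceded, at position $t-1$, by mass $\delta$ of the other cause in the arm with which it is compared. Thus (2) and (3) hold.

Arm $11$ has no events of interest and arm $10$ has no deaths. The expression for $\Delta_{ab}(t,t)$ in Section 4.2 therefore gives $\Delta_{01}(N,N)=j\delta$. By Lemma 2, $\eta\ge j\delta$.

For the reverse inequality, give mass $\delta$ to the isolated type with $T_1=1$, $S_1=2$ and $S_0=T_0=\infty$. The events not yet accounted for have mass at most $j\delta$ in each arm. Assign them to one group of mass $j\delta$, and leave the remaining mass $1-(j+1)\delta$ event-free in all arms. Only that group can fail to be isolated. ∎

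## Appendix D. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Take a joint law attaining $\eta_L$. Follow each isolated individual along her sequence $\tilde L$, placing her after position $t$ on the rectangle $\{a:S_a>t\}\times\{b:T_b>t\}$. Replace each remaining individual by four copies, one per arm. Each copy follows her record in that arm. This gives a feasible flow with $\pi=\eta_L$.

Conversely, take a feasible flow. Dividing the mass on each move by the mass at its origin defines a Markov chain on pairs of a history and a rectangle.

Start the chain from the rectangle of all four arms. Let $S_a$ be the position at which $a$ leaves the first factor, and let $T_b$ be the position at which $b$ leaves the second. Take these times to be infinite if this does not happen. Let $\tilde L$ be the covariates visited, completed arbitrarily if the chain stops early. This defines four isolated records, and the record in arm $ab$ is event-free exactly while the rectangle contains $ab$.

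Starting the chain from each single arm defines four further laws of records, which we couple arbitrarily. Mix the two constructions with weights $1-\pi$ and $\pi$. By feasibility, each history $v$ has probability $h_{ab}(v)$ in arm $ab$. These probabilities determine the law of the record, so $\eta_L\le\pi$. ∎

**Proof of Proposition 3.** Condition on the first half of the data, and let $\ell$ be the selected function. Then $\hat\ell$ is a sum of $4n$ independent terms, each with range at most $1/n$. Its mean is $\ell(p)\le V\le\eta$. Hoeffding's inequality gives

$$
\Pr\{\hat\ell-\ell(p)\ge x\}\le e^{-nx^2/2},
$$

which proves the first claim and shows that $\mathrm E(\hat\ell)\le V$.

Let $\hat p$ denote the empirical laws in the first half, and let $\ell^*$ be a fixed function (7) with $\ell^*(p)=V$. Then

$$
\ell(p)\ \ge\ \ell(\hat p)-\tfrac12\sum_{a,b}\|\hat p_{ab}-p_{ab}\|_1\ \ge\ \ell^*(\hat p)-\tfrac12\sum_{a,b}\|\hat p_{ab}-p_{ab}\|_1 .
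$$

We have $\mathrm E\{\ell^*(\hat p)\}=V$. By the Cauchy–Schwarz inequality, $\mathrm E\|\hat p_{ab}-p_{ab}\|_1\le\sqrt{(N+1)/n}$. Taking expectations completes the proof. ∎
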